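# HOW LOW CAN KAPPA GO?

Claude

*Autonomous unpublished manuscript*

### Sharp floors for nearby sample sizes and for symmetric distributions

Taleb's kappa metric [1, Chapter 8] rates a distribution by how the mean absolute deviation $\mathbb M(n)$ of a sum of $n$ independent copies grows between two sample sizes $n<N$. The Gaussian scores 0. This paper asks how far below 0 the score can fall when only a finite mean is assumed.

- For every distribution, $\mathbb M(N)/\mathbb M(n)\ge \frac Nn(1-\frac1N)^{N-n}$, provided $N/n\le1+\epsilon_0$. Here $\epsilon_0>0$ is an absolute constant, which we do not compute. A Bernoulli variable with parameter $1/N$ attains the bound.
- For symmetric distributions and even $n\to\infty$, the infimum of $\kappa(n,n+1)$ is asymptotic to $-1/(3n)$. We find the corresponding asymptotics for every $N>n$.
- For symmetric distributions, the positive part of $\kappa(n,2n)$ plus $1/n$ is comparable to a truncated kurtosis. It controls the normal approximation through a Berry–Esseen bound with the optimal exponent. Without symmetry that bound fails.

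**Background:** In [1] the metric is given the range $[0,1]$ for unimodal distributions. Section 8.4.4 there records negative values for bimodal mixtures and links them to low kurtosis, but gives no lower bound. Zero is not a floor even under unimodality: the uniform distribution has $\mathbb M(2)/\mathbb M(1)=4/3$, so $\kappa(1,2)\approx-0.41$.

## 1 INTRODUCTION AND DEFINITIONS

Throughout, $X$ is nondegenerate, integrable and, without loss of generality, centered. Its characteristic function is $\phi$, and $S_n$ is the sum of $n$ independent copies. A prime on a random variable denotes an independent copy. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1** (kappa, from [1]). *With $\mathbb M(n)=\mathbb E|S_n|$ and $1\le n<N$,*

$$\kappa(n,N)=2-\frac{\log(N/n)}{\log(\mathbb M(N)/\mathbb M(n))}.$$

By Jensen's inequality $\mathbb M$ is nondecreasing. We set $\kappa=-\infty$ when $\mathbb M(N)=\mathbb M(n)$.

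**Known lower bounds** For $n=1$, Mattner [2], sharpening Hornich [3], found the exact minimum of $\mathbb M(N)/\mathbb M(1)$ by a reduction to binomial laws. His theorem can be applied to blocks when $n$ divides $N$, but for $N=2n$ it returns only $\mathbb M(2n)\ge\mathbb M(n)$. Klass [4] approximates $\mathbb M(n)$ within constant factors, which does not resolve ratios near 1.

Fourier methods going back to Haagerup [5] give square-root growth under structural assumptions, such as closeness to a random sign [6] or log-convexity of $\phi(\sqrt t)$ [7]. We know of no earlier sharp bound over all laws with $n\ge2$ and $N\ge n+2$.

**Known links to the Gaussian** Among symmetric laws, the whole sequence $\mathbb M(n)=\sqrt{2n/\pi}$ characterizes the standard Gaussian [8]. Without symmetry it does not [9]. Arizmendi and Jaramillo [10] bound the distance from a sum to the Gaussian by its fourth moment. Corollary 1 below has the same form but uses only two first absolute moments.

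## 2 THE FLOOR FOR ALL DISTRIBUTIONS

Let $X=B-p$, where $B$ is Bernoulli with parameter $p$. If $jp\le1$, then $S_j$ is negative only when there is no success, so

$$\mathbb M(j)=2jp(1-p)^j.\tag{1}$$

For $p=1/N$ the ratio $\mathbb M(N)/\mathbb M(n)$ is therefore

$$\rho(n,N)=\frac Nn\Big(1-\frac1N\Big)^{N-n},\qquad \log\rho=\sum_{i\ge2}\frac{k^i-k}{iN^i},\quad k=N-n.\tag{2}$$

**Theorem 1**

*(i) For every $X$ and all $N\ge n+2$,*

$$\frac{\mathbb M(N)}{\mathbb M(n)}\ge1+\frac1{50}\Big(1-\frac nN\Big)^2 .$$

*(ii) There is an absolute constant $\epsilon_0>0$ such that, for every $X$ and $n<N\le(1+\epsilon_0)n$,*

$$\frac{\mathbb M(N)}{\mathbb M(n)}\ge\frac Nn\Big(1-\frac1N\Big)^{N-n}.$$

*If in addition $N\ge n+2$, equality holds exactly when $X$ is a nonzero multiple of $B-1/N$, with $B$ Bernoulli of parameter $1/N$.*

By (2), the second term in (i) has the right order throughout $n+2\le N\le2n$. By (ii),

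$$\min_X\kappa(n,N)\sim-\frac{2n}{N-n-1}\qquad\text{as }N/n\to1\text{ with }N\ge n+2 .$$

**Remark 1: The minimizer is a rare jump**

*Its excess kurtosis is $N^2/(N-1)-6$. In the range of (ii), the lowest kappa thus belongs to a law whose kurtosis grows like $N$.*

## 3 THE FLOOR FOR SYMMETRIC DISTRIBUTIONS

Symmetry raises the floor almost to the Gaussian value.

**Theorem 2** *As $n\to\infty$ through even values, uniformly in $N>n$,*

$$\inf_{X\ \mathrm{symmetric}}\kappa(n,N)=-\Big(\frac13+o(1)\Big)\frac{1/n-1/N}{\log(N/n)} .$$

*In particular, the infimum of $\kappa(n,n+1)$ is asymptotic to $-1/(3n)$.*

Parity matters, since a random sign has $\mathbb M(n+1)=\mathbb M(n)$ for odd $n$. The infimum includes laws that depend on $n$, lattice laws and laws of infinite variance, so an Edgeworth expansion does not give the lower bound.

The proof also identifies what a positive kappa measures. Write $\kappa^+=\max(\kappa,0)$.

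**Definition 2** (truncated kurtosis). *With $\omega(x)=\min(x^4,|x|)$, let $T_n=n\,\mathbb E\,\omega\big(X/\mathbb M(n)\big)$.*

**Theorem 3** *For every symmetric $X$ and every $n\ge1$,*

$$c\,T_n\le\kappa^+(n,2n)+\frac1n\le C\,T_n .$$

## 4 TECHNICAL CONSEQUENCES

### 4.1 What Does a Small Kappa Certify?

Section 8.3.2 of [1] proposes kappa as a heuristic gauge of the normal approximation. Under symmetry this can be proved. Let $\Phi$ be the standard normal distribution function.

**Corollary 1** *For every symmetric $X$ and every $n\ge1$,*

$$\sup_x\Big|\mathbb P\big(S_n\le x\,\mathbb M(n)\big)-\Phi\big(x\sqrt{2/\pi}\big)\Big|\le C\sqrt{\kappa^+(n,2n)+\frac1n}.$$

*For every $1\le t\le n$ there is a symmetric $X$ for which both sides are of order $t^{-1/2}$.*

### 4.2 Skewness Voids the Certificate

Take $p=1-2^{-1/(2n)}$ in (1), which is allowed because $2np\le\log2$. Then $\mathbb M(2n)/\mathbb M(n)=\sqrt2$, so $\kappa(n,2n)=0$. Yet $S_n$ has an atom of mass $1/\sqrt2$, whatever the value of $n$.

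## 5 CONCLUSION AND CONSEQUENCES

Under symmetry and from a large even sample size, the Gaussian is the lower end of the kappa scale up to an error of order $1/n$. Without symmetry, kappa at nearby sample sizes can be very negative, and a zero reading certifies no normal approximation.

Three questions remain open.

- The constant $\epsilon_0$ comes from compactness. Some restriction on $N/n$ is needed, since $\rho(1,N)\sim N/e$ exceeds the Gaussian ratio $\sqrt N$. We do not know whether Theorem 1(ii) extends to $N\le2n$.
- The constants in Corollary 1 are not computed, so it does not yet validate a numerical threshold such as the 0.15 suggested in [1].
- Our extremal laws are not unimodal, and we do not determine the floor within the unimodal class.

## 6 APPENDIX, DERIVATIONS, AND PROOFS

We use the classical formula

$$\mathbb E|Y|=\frac2\pi\int_0^\infty\big(1-\mathbb E\cos uY\big)\frac{du}{u^2}.\tag{3}$$

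### 6.1 Sign Changes and the Proof of Theorem 1(i)

Put $D(n,N)=\frac12(\mathbb M(N)-\mathbb M(n))$. Since $\frac12\mathbb M(N)=\mathbb ES_N^+$ and $\frac12\mathbb M(n)=\mathbb E[S_N;S_n\ge0]$,

$$D(n,N)=\mathbb E[S_N^+;S_n<0]+\mathbb E[S_N^-;S_n\ge0].\tag{4}$$

**Lemma 1** *Let $\mu(y)=\mathbb E[X;X+y\ge0]$. Then $\mu\ge0$ and $\mathbb M(m+1)=2(m+1)\,\mathbb E\mu(S_m)$. Moreover, for any event $F$, the quantity $w=\mathbb E[\mu(S_m);F]$ satisfies*

$$w^2\le D(m,m+2)\,\big(\mathbb E[|S_m|;F]+w\big).$$

*Proof.* The first claim follows from centering. The second follows from exchangeability applied to $\mathbb E[S_{m+1};S_{m+1}\ge0]$.

By (4), $D(m,m+2)=\mathbb E\,\Omega(S_m)$, where $\Omega(y)=\mathbb E(y+X+X')^+$ for $y<0$ and $\Omega(y)=\mathbb E(y+X+X')^-$ for $y\ge0$.

Let $y<0$ and $q=\mathbb P(X\ge|y|)$. Restricting the expectation to $\{X\ge|y|\}$ gives $\Omega\ge\mu-|y|q$. Restricting it to $\{X\ge|y|,\,X'\ge|y|\}$ gives $\Omega\ge q\mu$. Together these give $\mu^2\le\Omega\,(|y|+\mu)$.

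For $y\ge0$ the same bound follows by reflection, since $\mu(y)=\mathbb E[-X;-X>y]$. The Cauchy–Schwarz inequality finishes the proof. □

Take $F$ to be the whole space, so that $w\ge\mathbb M(m)/(2m+2)$. Since $w^2/(\mathbb M(m)+w)$ increases with $w$,

$$\frac{\mathbb M(m+2)}{\mathbb M(m)}\ge1+\frac1{(m+1)(2m+3)}\ge1+\frac1{2(m+2)^2}.\tag{5}$$

For $k=N-n\ge2$, set $b=\max(1,\lfloor k/3\rfloor)$ and $m=\lceil n/b\rceil$. Then

$$n\le mb,\qquad(m+2)b\le N,\qquad b\ge k/5.\tag{6}$$

Apply (5) with $S_b$ in place of $X$. As $\mathbb M$ is nondecreasing, this proves (i). □

### 6.2 Near-Minimizers Are Poisson

The case $N=n+1$ of (ii) is Jensen's inequality. For the rest, consider any sequence of triples $(X,n,N)$ with

$$k=N-n\ge2,\qquad \epsilon=k/N\to0,\qquad\mathbb M(N)\le\rho(n,N)\,\mathbb M(n).$$

It suffices to show that, along a subsequence, $X$ is eventually a multiple of $B-1/N$. All limits below are taken along the sequence, and all estimates hold for its late terms.

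Put $\delta=\rho-1$ and $D=D(n,N)$. By (2),

$$D\le\tfrac12\delta\,\mathbb M(n),\qquad\delta\sim\binom k2N^{-2},\qquad\delta\le\epsilon^2.\tag{7}$$

**Step 1: a limit law.** Scale so that $\mathbb M(n)=2$. Then $\mathbb E|S_N-S_N'|\le5$, so $|\phi(u)|^{2N}\ge\frac12$ for $0\le u\le\frac1{10}$. On that interval $1-|\phi|^{2N}\ge\frac N2(1-|\phi|^2)$.

Let $\chi(x)=\sqrt{1+x^2}-1$, a convex function comparable to $\min(x^2,|x|)$. By Jensen's inequality and (3),

$$N\,\mathbb E\chi(X)\le N\,\mathbb E\chi(X-X')\le C.$$

Pass to a subsequence along which $N\chi(x)\,\mathbb P(X\in dx)$ converges weakly on $[-\infty,\infty]$. Write the limit as a mass $\sigma^2/2$ at 0, masses $\ell_\pm$ at $\pm\infty$, and $\chi(x)\nu(dx)$ elsewhere. Then

$$N(\phi(u)-1)\to-\tfrac12\sigma^2u^2+\int(e^{iux}-1-iux)\,\nu(dx)+iu(\ell_--\ell_+).$$

So for any choice of $j\in[n,N]$, $S_j$ converges in law to an infinitely divisible variable $L$ with mean $\ell_--\ell_+$.

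**Step 2: no overshoot.** Choose $j\in[n,N-1]$ with $D(j,j+1)\le\delta/k=o(1/N)$. By (4), for each fixed $t>0$,

$$\mathbb P(-t\le S_j<0)\cdot N\mathbb E(X-t)^+\to0,\qquad\mathbb P(0\le S_j\le t)\cdot N\mathbb E(X+t)^-\to0.\tag{8}$$

Here $N\mathbb E(X-t)^+\to\int(x-t)^+\nu(dx)+\ell_+$, and similarly on the left.

If $\ell_+>0$, then (8) and tightness give $\mathbb P(S_j<0)\to0$. If $\ell_->0$, they give $\mathbb P(S_j\ge0)\to0$. So at most one of $\ell_\pm$ is positive. If it is $\ell_+$, then $L\ge0$ has negative mean, which is impossible. The other case is the same. Hence $\ell_\pm=0$ and $\mathbb EL=0$.

**Step 3: $\nu\ne0$.** Take $b,m$ from (6) and $t=1/100$. Apply Lemma 1 to the summand $S_b$, with $F=\{|S_{mb}|\le t\}$. It gives $w^2\le\epsilon^2(t+w)$, hence $w\le\epsilon\sqrt t+\epsilon^2$.

Outside $F$ we have $\mu(S_{mb})\le\mathbb E[|S_b|;|S_b|>t]$. Since $m+1\le N/b\le5/\epsilon$,

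$$1\le\tfrac12\mathbb M((m+1)b)\le\tfrac12+5\epsilon+\frac Nb\,\mathbb E[|S_b|;|S_b|>t].\tag{9}$$

Suppose $\nu=0$. Then there are levels $\eta\to0$ with $N\mathbb E[|X|;|X|>\eta]\to0$. Write $S_b=V_1+V_2$, where $V_1$ sums the centered versions of $X_i\mathbf 1_{|X_i|\le\eta}$. We have $\mathbb E|V_2|=o(b/N)$ and

$$\mathbb EV_1^4\le C\big((b/N)^2+\eta^2b/N\big)=o(b/N).$$

Also $|S_b|\mathbf 1_{|S_b|>t}\le2|V_2|+16V_1^4/t^3$. So the last term of (9) tends to 0, a contradiction.

**Step 4: one jump size.** Replacing $X$ by $-X$ if necessary, assume that $\nu$ charges $(0,\infty)$. Let $x>0$ lie in $\operatorname{supp}\nu$. By (8), $\operatorname{supp}L$ misses $(-x,0)$. In particular $\sigma=0$.

The support of an infinitely divisible law is stable under adding points of $\operatorname{supp}\nu$, as one sees by splitting off a compound Poisson factor. Since $L$ is centered and nondegenerate, its support contains a negative point, and hence a point of $[-x,0)$. That point must be $-x$. So $-x$ and $0$ both lie in $\operatorname{supp}L$.

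There is only one such $x$: if $x_1<x_2$ were two, then $-x_1$ would lie in the gap $(-x_2,0)$. If $\nu$ charged $(-\infty,0)$, then (8) would give $\mathbb P(|S_j|\le t)\to0$ for small $t$, contradicting $0\in\operatorname{supp}L$.

Rescale so that $x=1$. Then $\nu$ is a mass $\lambda$ at 1, and $L=\Pi-\lambda$ with $\Pi$ Poisson of mean $\lambda$. Since $0\in\operatorname{supp}L$, $\lambda$ is a positive integer.

**Step 5: $\lambda=1$.** From now on fix $\eta=1/200$. Call an observation *small* if $|X|\le\eta$, a *jump* if $|X-1|\le\eta$, and a *stray* otherwise. Put

$$p=\mathbb P(\text{jump}),\qquad\xi=N\,\mathbb E[1+|X|;\text{stray}].$$

The convergence in Step 1 gives $Np\to\lambda$, $\xi\to0$ and $N\mathbb E[X^2;\text{small}]\to0$. It also shows that a jump tends to 1 in $L^2$.

By centering, a small observation has mean $-(\lambda+o(1))/N$. So a sum of $N(1-o(1))$ small observations tends to $-\lambda$ in $L^2$, and a sum of at most $k$ of them tends to 0.

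The non-stray part of $S_n$ is bounded in $L^2$, and the stray part tends to 0 in $L^1$. Hence

$$\tfrac12\mathbb M(n)\to\mathbb EL^-=\lambda\,\mathbb P(\Pi=\lambda-1).$$

Call the first $n$ observations *early* and the last $k$ *late*. Consider the event that there are $\lambda-1$ early jumps and two late jumps, and that all other observations are small. Given this event, $S_n\to-1$ and $S_N\to1$ in probability. By (4),

$$D\ge(1-o(1))\,\mathbb P(\Pi=\lambda-1)\binom k2\frac{\lambda^2}{N^2}.$$

Comparison with (7) gives $\lambda\le1$, so $\lambda=1$.

### 6.3 Exactness and the End of the Proof of Theorem 1(ii)

Let $G$ be a sum of one jump and $N-1$ small observations, drawn independently from their conditional laws. For the Bernoulli law, $G=0$ and $\xi=0$. We measure the departure from that law by

$$\mathcal E=\mathbb E|G|+\xi.$$

We show that a departure raises $D-\frac12\delta\,\mathbb M(n)$ by at least $c\epsilon\mathcal E$ and lowers it by at most $C\epsilon^2\mathcal E$.

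**Step 6: comparison with the Bernoulli law.** Let $B_i$ indicate a jump, and let $K_j=B_1+\dots+B_j$. Write $X_i=a(B_i-p)+W_i$ with $\mathbb E[W_i\mid B_i]=0$. Then $a\to1$.

Replacing each stray by an independent small observation shows that $\mathbb E[|S_N|\mid K_N=1]\le2\mathcal E$. Given $K_N=1$, the mean of $S_N$ is $a(1-Np)$. Hence $a|1-Np|\le2\mathcal E$ and $\mathbb E[|\sum W_i|\mid K_N=1]\le4\mathcal E$.

Given the $B_i$, the $W_i$ are independent and centered. By Jensen's inequality, the $W$ of one jump therefore has $L^1$ norm at most $4\mathcal E$. So does the sum of the $W$'s of at most $N-1$ non-jumps. Thus $\mathbb E[|\sum W_i|\mid K_N]\le4(K_N+2)\mathcal E$, and

$$|1-Np|+\mathbb E|W_1+\dots+W_j|\le C\mathcal E\qquad(j\le N).\tag{10}$$

Let $\mathbb M_*$ refer to the centered Bernoulli law of parameter $1/N$. Coupling the two binomials and using (10),

$$\mathbb M(n)\le a\,\mathbb M_*(n)+C\mathcal E.\tag{11}$$

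**Step 7: the main term.** Let $H=\{K_n=0,\ K_N\ge2\}$. Split (4) as $D=D_0+D_1$, the contributions of $H$ and of its complement. The integrand in (4) equals $S_N^+-S_N\mathbf 1_{S_n\ge0}$, so

$$D_0\ge\mathbb E[S_N;H]-\mathbb E[S_N;S_n\ge0,\,H].$$

With $t=Np$, the first term is

$$a\sum_{i\ge2}(i-t)\binom ki\Big(\frac tN\Big)^i\Big(1-\frac tN\Big)^{N-i}.$$

At $t=1$ this equals $\frac12a\delta\,\mathbb M_*(n)$, by (4) applied to the Bernoulli law. Its derivative in $t$ near 1 is $O(\epsilon^2)$, since $\binom kiN^{-i}\le\epsilon^i/i!$.

With $\tilde K=K_N-K_n$, the second term is

$$\mathbb E[S_n;S_n\ge0,K_n=0]\;\mathbb P(\tilde K\ge2)+\mathbb P(S_n\ge0,K_n=0)\;a\,\mathbb E[\tilde K-kp;\tilde K\ge2].$$

Both factors involving $\tilde K$ are $O(\epsilon^2)$. On $\{K_n=0\}$ we have $W_1+\dots+W_n=S_n+anp\ge S_n+\frac12$, so the other two factors are at most $C\mathcal E$ by (10). Using (10) and (11),

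$$D_0\ge\tfrac12\delta\,\mathbb M(n)-C\epsilon^2\mathcal E.\tag{12}$$

**Step 8: the cost of $G$.** In the configurations below, all observations not mentioned are small. The probability of this tends to $e^{-1}$. None of the configurations meets $H$.

Let $U$ be a sum of $n$ small observations, and $Z$ a sum of one jump and $n-1$ small ones. Each can be realized as a partial sum of $G$. By (4):

- one late jump gives $D_1\ge c\epsilon\,\mathbb E[G^+;U<0]$;
- one early jump gives $D_1\ge c\,\mathbb E[G^-;Z\ge0]$;
- one early and one late jump give $D_1\ge c\epsilon\,\mathbb P(-\frac12\le Z<0)$, because the late sum is independent of $Z$ and tends to 1.

Let $v=\operatorname{Var}G$, which tends to 0. Since $\mathbb EU\to-1$ and $\mathbb EZ\to0$, Chebyshev's inequality gives $\mathbb P(U\ge0)\le4v$ and $\mathbb P(Z<-\frac12)\le16v$. Apply $|G|\mathbf 1_F\le\mathbf 1_F+G^2$ with $F=\{U\ge0\}$ and with $F=\{Z<0\}$. This yields

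$$\mathbb E|G|\le CD_1/\epsilon+22\,\mathbb EG^2.$$

The centered summands of $G$ are bounded by $2\eta$, so

$$\mathbb E(G-\mathbb EG)^4\le3v^2+4\eta^2v\le5\eta^2v.$$

Hölder's inequality then gives $v\le\sqrt5\,\eta\,\mathbb E|G-\mathbb EG|\le5\eta\,\mathbb E|G|$. As $\mathbb EG\to0$, it follows that $\mathbb EG^2\le6\eta\,\mathbb E|G|$. Since $132\eta<1$,

$$D_1\ge c\epsilon\,\mathbb E|G|.\tag{13}$$

**Step 9: the cost of strays.** The third configuration above, with $D_1\le D=O(\epsilon^2)$ and $Z\to0$, shows that $\mathbb P(Z\ge0)\to1$. Now place one stray of value $x$ as follows.

| Value | Position of stray | Jumps | $S_n$ | $S_N$ |
|---|---|---|---|---|
| $x>1+\eta$ | late | none | $\approx-1$ | $\approx x-1$ |
| $\eta<x<1-\eta$ | early | one late | $\approx x-1$ | $\approx x$ |
| $x<-\eta$ | late | one early | $Z$ | $\approx x$ |

The errors in "$\approx$" tend to 0 in probability and do not depend on $x$. So in each row, with conditional probability tending to 1, the integrand in (4) is at least $c(1+|x|)$.

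The number of placements, weighted by the probability of the jump, is $k$ in the first row and $knp\sim k$ in the other two. Hence

$$D_1\ge ck\,\mathbb E[1+|X|;\text{stray}]=c\epsilon\xi.\tag{14}$$

Combining (7) with (12)–(14) gives

$$0\ge D-\tfrac12\delta\,\mathbb M(n)\ge(c\epsilon-C\epsilon^2)\,\mathcal E.$$

So $\mathcal E=0$ eventually. By (10), $p=1/N$ and $W_1=0$, that is, $X=a(B-1/N)$. □

### 6.4 Doubling and Tripling

We turn to symmetric laws. Put

$$h(z)=ze^{-z}-\tfrac12(1-e^{-z}),\qquad h(\infty)=-\tfrac12.$$

Doubling inequalities for characteristic functions are a familiar way to compare a law with the Gaussian (see [11]). The next lemma combines doubling with tripling, which allows the sample size to vary continuously.

**Lemma 2** *Let $f\ge0$ be measurable on $(0,\infty)$, with $f(2u)\le2f(u)$, $f(3u)\le3f(u)$ and $\int\min(f^2,1)u^{-2}du<\infty$. Then*

$$\int_0^\infty h(f(u)^2)\frac{du}{u^2}\ge\frac1{12}\int_{\{f\le1/3\}}\big(4f(u)^2-f(2u)^2\big)\frac{du}{u^2}\ge0 .$$

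*Proof.* Let $g(r)=\frac d{dr}h(r^2)=(1-2r^2)re^{-r^2}$. We construct functions $a_2,a_3\ge0$ with

$$g(r)=a_2(r)-a_2(r/2)+a_3(r)-a_3(r/3).\tag{15}$$

The function $Q(r)=\sum_{l\in\mathbb Z}g(2^lr)$ is periodic in $\log r$. With $\tau=\pi/\log2$, its Fourier series is $\sum_jq_jr^{2i\tau j}$. Since $g(r)=r\,(re^{-r^2})'$,

$$q_j=\frac1{\log2}\int_0^\infty g(r)r^{-2i\tau j}\frac{dr}r=\frac{i\tau j}{\log2}\,\Gamma\big(\tfrac12-i\tau j\big).$$

So $q_0=0$. We have $|\Gamma(\frac12+iy)|^2=\pi/\cosh\pi y$, $\ \tau\sqrt{2\pi}/\log2<17$ and $e^{-\pi\tau/2}<10^{-3}$. Therefore $|q_j|\le17|j|\,10^{-3|j|}$.

For $j\ge1$, $3^j$ differs from every power of 2 by at least 1. So $j\log_23$ is at distance at least $\log_2(1+3^{-j})\ge3^{-j}$ from the integers. For $j\neq 0$ this gives

$$|1-3^{-2i\tau j}|=2|\sin(\pi j\log_23)|\ge4\cdot3^{-|j|}.$$

As in the usual treatment of small divisors, define the real function

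$$R(r)=\sum_{j\ne0}\frac{q_j\,r^{2i\tau j}}{1-3^{-2i\tau j}}.$$

It satisfies $R(2r)=R(r)$ and $R(r)-R(r/3)=Q(r)$. Also $|R|\le\frac{17}2\sum_{j\ge1}j(0.003)^j<0.03$. Set

$$a_3=(R+0.03)\,\mathbf 1_{[3/8,\,3/4)},\qquad\tilde g(r)=g(r)-a_3(r)+a_3(r/3).$$

Then $0\le a_3\le0.06$, and $\sum_l\tilde g(2^lr)=Q(r)-R(r)+R(r/3)=0$.

On $(0,\frac38)$ we have $\tilde g=g\ge0$. On $[\frac98,\frac94]$ the function $-g$ is log-concave and exceeds $0.12$ at both ends, hence throughout. It follows that $\tilde g\le0$ on $[\frac34,\infty)$. Define

$$a_2(r)=\sum_{l\le0}\tilde g(2^lr)=-\sum_{l\ge1}\tilde g(2^lr).$$

The first expression is nonnegative for $r<\frac38$, and the second for $r\ge\frac38$. Since $a_2(r)-a_2(r/2)=\tilde g(r)$, this proves (15). Moreover $a_2(r)\ge g(r)\ge\frac23r$ for $r\le\frac13$.

Let $\mathcal A_d(x)=\int_0^xa_d$ for $d=2,3$. These functions are nondecreasing and $O(\min(x^2,1))$. By (15), $h(x^2)=\sum_d\big(\mathcal A_d(x)-d\,\mathcal A_d(x/d)\big)$. Rescaling $u$ by the factor $d$ in each subtracted term gives

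$$\int_0^\infty h(f^2)\frac{du}{u^2}=\sum_{d=2,3}\int_0^\infty\Big(\mathcal A_d\big(f(u)\big)-\mathcal A_d\big(f(d\cdot u)/d\big)\Big)\frac{du}{u^2}.$$

Both integrands are nonnegative. Where $f(u)\le\frac13$, the bracket for $d=2$ is at least $\frac13\big(f(u)^2-\frac14f(2u)^2\big)$. □

### 6.5 Proofs of Theorem 3 and Corollary 1

Let $X$ be symmetric. Following Haagerup [5], interpolate $\mathbb M$ by

$$A(s)=\frac2\pi\int_0^\infty\big(1-|\phi(u)|^s\big)\frac{du}{u^2}.$$

The function $A$ is increasing, and $A(s)/s$ is nonincreasing. By (3), $A(n)\le\mathbb M(n)$, with equality for even $n$. For odd $n$ we have $\mathbb M(n)\le\mathbb M(n+1)=A(n+1)$. So in all cases

$$A(n)\le\mathbb M(n)\le(1+1/n)A(n).\tag{16}$$

Let $\theta(u)=\arccos|\phi(u)|$. This is the angle between the complex lines spanned by $1$ and $e^{iuX}$ in $L^2$. The classical triangle inequality for such angles gives $\theta(u\pm v)\le\theta(u)+\theta(v)$.

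Put $z=-s\log|\phi|$ and $f=\sqrt{s/2}\;\theta$. Then

$$J(s):=sA'(s)-\tfrac12A(s)=\frac2\pi\int_0^\infty h(z)\frac{du}{u^2}.$$

From $\sin^2\theta\le\theta^2\le-2\log\cos\theta\le\tan^2\theta$ we get $f^2\le z$ and $1/f^2-1/z\le2/s$. So Lemma 2 applies to $f$, and

$$|h(z)-h(f^2)|\le\frac2s\sup_{x\le z}x^2|h'(x)|\le\frac Cs\min(z^2,1).\tag{17}$$

Scale so that $\mathbb M(n)=1$, and write $T=T_n$. Put $\beta=\log_2\mathbb M(2n)\in[0,1]$. Since $\kappa(n,2n)=2-1/\beta$, the quantity $\kappa^+(n,2n)$ is comparable to $(\beta-\frac12)^+$.

**Lower bound** Let $n\le s\le2n$. Since $1-\phi(u)^n\le u$, we have $\phi>0$ and $s(1-\phi)\le z\le4u$ on $[0,\frac12]$. In particular $f\le\frac13$ on $[0,\frac1{36}]$. On that interval, because $x^2/2+\cos x$ increases for $x\ge0$,

$$\begin{aligned}4f(u)^2-f(2u)^2&\ge s\big(\cos\theta(2u)-\cos2\theta(u)\big)=s\big(\phi(2u)+1-2\phi(u)^2\big)\\&=2s\operatorname{Var}(\cos uX)\ \ge\ 2n\,\mathbb E(1-\cos uX)^2-32u^2/n.\end{aligned}$$

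The integral $\int_0^{1/36}(1-\cos ux)^2u^{-2}du$ is comparable to $\omega(x)$. So Lemma 2 and (17) give

$$J(s)\ge cT-C/n\qquad(n\le s\le2n).\tag{18}$$

On this range $\frac12\le A(s)\le2$. Integrating $J(s)/(sA(s))$ over $[n,2n]$ and using (16), we obtain $\beta-\frac12\ge cT-C/n$. This is the left inequality of Theorem 3.

**Upper bound** We first show that if $Y_1,\dots,Y_j$ are i.i.d. and symmetric, with $j\,\mathbb EY_1^2=1$ and $\Lambda=j\,\mathbb EY_1^4<\infty$, then

$$\Big|\,\mathbb E|Y_1+\dots+Y_j|-\sqrt{2/\pi}\,\Big|\le C\Lambda.\tag{19}$$

In the proof of (19), $\phi$ and $\theta$ refer to $Y_1$. Note that $\Lambda\ge1/j$, and put $u_0=\Lambda^{-1/2}$. For $|u|\le u_0$, Taylor's formula gives

$$\phi\ge\tfrac12,\qquad j(1-\phi)\ge u^2/3,\qquad|j\log\phi+u^2/2|\le\Lambda u^4.$$

Hence $|\phi^j-e^{-u^2/2}|\le\Lambda u^4e^{-u^2/3}$ there, and this range contributes $O(\Lambda)$ in (3).

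On each interval $[lu_0,(l+1)u_0]$ with $l\ge1$, let $v$ minimize $\theta$. Then $\theta(u-v)\le2\theta(u)$ on the interval, so

$$|\phi(u)|^j\le e^{-j\theta(u)^2/2}\le e^{-(u-v)^2/12}.$$

The interval thus contributes at most $C/(lu_0)^2$, and so does the Gaussian term. Summing over $l$ proves (19).

Now let $Y_i=X_i\mathbf 1_{|X_i|\le1}$ and $\sigma^2=n\,\mathbb EY_1^2$. Then $n\,\mathbb EY_1^4\le T$ and $n\,\mathbb E|X_1-Y_1|\le T$. Therefore

$$1\le\sigma+T\le(nT)^{1/4}+T,$$

which gives $1/n\le16T$.

If $T>\frac12$, the right inequality of Theorem 3 holds because $\kappa(n,2n)\le1$. Otherwise $\sigma\ge\frac12$, and (19) with $j=n$ and $j=2n$ gives

$$|1-\sigma\sqrt{2/\pi}|\le CT,\qquad\mathbb M(2n)\le\sqrt2+CT.\tag{20}$$

So $(\beta-\frac12)^+\le CT$, and Theorem 3 is proved. □

**Proof of Corollary 1** We may assume $T\le\frac12$. The sums $S_n$ and $Y_1+\dots+Y_n$ differ with probability at most $T$.

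By the Berry–Esseen theorem [12, XVI.5], the Kolmogorov distance from the latter sum to $\mathcal N(0,\sigma^2)$ is at most $3n\,\mathbb E|Y_1|^3/\sigma^3$. By Cauchy–Schwarz this is at most $3\sqrt T/\sigma^2$. By (20), replacing $\sigma^2$ with $\pi/2$ costs at most $CT$. Theorem 3 now gives the bound.

For sharpness, let $X=\pm1$ with probability $t/(2n)$ each, and $X=0$ otherwise. Then $\mathbb ES_n^2=t$ and $\mathbb ES_n^4\le4t^2$, so $\frac12\sqrt t\le\mathbb M(n)\le\sqrt t$. Hence $T_n$ is of order $1/t$.

Since $S_n$ is integer valued with variance $t$, it has an atom of mass at least $c/\sqrt t$. Its distance from any continuous law is at least half of that. □

### 6.6 Proof of Theorem 2

**The floor** We claim that, uniformly over symmetric $X$,

$$\frac{sA'(s)}{A(s)}\ge\frac12-\frac{1+o(1)}{12s}\qquad(s\to\infty).\tag{21}$$

It suffices to consider sequences $(X,s)$ with $s\to\infty$ and $J(s)\le0$. Take $n=\lfloor s\rfloor$ and scale so that $\mathbb M(n)=1$. Then $A(s)\to1$ by (16), $T\to0$ by (18), and $\sigma^2\to\pi/2$ by (20).

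We have $|n(1-\phi(u))-\sigma^2u^2/2|\le(u^4+u)T$. So for each $u$, both $z$ and $f^2$ tend to $\zeta=\pi u^2/4$. The expansion $-\log\cos\theta=\theta^2/2+\theta^4/12+O(\theta^6)$ gives $s(z-f^2)\to\zeta^2/3$.

By Lemma 2, $sJ(s)\ge\frac2\pi\int s\big(h(z)-h(f^2)\big)u^{-2}du$. Dominated convergence applies, by (17) and the bound $z\le4u$ on $[0,\frac12]$. Thus

$$\liminf sJ(s)\ge\frac2\pi\int_0^\infty\frac{\zeta^2}3h'(\zeta)\frac{du}{u^2}=\frac1{3\sqrt\pi}\int_0^\infty\Big(\frac{x^2}2-x^4\Big)e^{-x^2}dx=-\frac1{12}.\tag{22}$$

This proves (21).

Now let $n$ be even and $N>n$, and put $r=(1/n-1/N)/\log(N/n)$. Note that $r\le1/n$. Since $\mathbb M(n)=A(n)$ and $\mathbb M(N)\ge A(N)$, integrating (21) gives

$$\frac{\log(\mathbb M(N)/\mathbb M(n))}{\log(N/n)}\ge\frac12-\frac{1+o(1)}{12}\,r.$$

Hence $\kappa(n,N)\ge-(\frac13+o(1))\,r$.

**Sharpness** Fix $\gamma>0$, and let $X$ be a random sign plus an independent $\mathcal N(0,\gamma)$ variable. Then $\phi(u)=e^{-\gamma u^2/2}\cos u$ and $A(s)\sim\sqrt{2s(1+\gamma)/\pi}$. Put $x^2=s(1+\gamma)u^2/2$.

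For $u\le1$ we have $0\le s(z-x^2)\le Cx^4$, and $s(z-x^2)\to x^4/(3(1+\gamma)^2)$ for fixed $x$. For $u>1$, both $z$ and $x^2$ exceed $s\gamma/2$, so $h(z)-h(x^2)$ is exponentially small in $s$.

Since $\int_0^\infty h(x^2)x^{-2}dx=0$, the computation in (22) now gives an equality:

$$\frac{sA'(s)}{A(s)}=\frac12-\frac{1+o(1)}{12(1+\gamma)^2s}.$$

Finally, $\phi\ge0$ on $[0,\pi/2]$, so $0\le\mathbb M(N)-A(N)\le e^{-\gamma N}$. This is $o(1/n-1/N)$ uniformly in $N>n$. Therefore

$$\kappa(n,N)=-\frac{1+o(1)}{3(1+\gamma)^2}\,r.$$

Since $\gamma$ can be taken arbitrarily small, the theorem follows. □
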